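\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\Law}{\operatorname{Law}}

\title{Proving Convergence of Control in Joint Markov Decision Processes\\ with Two Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint Markov decision process (JMDP) describes how the outcomes of alternative actions depend on one another. Kaya, Pourghani, Ghasemi, Gupta and Hashemi showed that greedy distributional iteration in a finite JMDP converges in Wasserstein distance whenever the optimal policy is unique. This paper gives a simpler proof of their theorem. We realize the $k$th iterate and the optimal return law by two rollouts that read the same outcome tables. Their early rewards are equal, and discounting bounds the rest. The proof uses no contraction estimate, optimal coupling, completeness or fixed-point property in a space of distributions. It yields an explicit error bound, and it extends to pointwise convergence on countable state spaces with no uniform action gap.
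\end{abstract}

\section{Introduction}

A Markov decision process (MDP) prescribes the outcome of each action separately. When a simulator evaluates several actions under one disturbance, their outcomes also have a joint law. The joint MDPs (JMDPs) of \citet{kaya2026joint} record this law as a random table with one reward and one successor state for every action.

\citet[Theorem~1]{kaya2026control} proved that greedy distributional iteration recovers the optimal joint return law if the optimal policy is unique. They first use optimal couplings to show that each fixed-policy operator is a Wasserstein contraction. They then show that the greedy policy stabilizes. Finally, they check that the operator acts on a complete metric space and take the return law as its unique fixed point.

We compare the iterate with the return law directly. Both are laws of discounted sums. If the two sums are computed from the same tables, their first $k-K$ terms coincide, where $k$ is the iteration count and $K$ is a constant. Subtracting one sum from the other proves the theorem.

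\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We give a self-contained proof of the convergence theorem for every $p\ge1$, every initial family and every tie-breaking rule. All it uses about the Wasserstein distance is that a coupling gives an upper bound.
\item We show that the same comparison works on countable state spaces, without a time at which the greedy policy has stabilized at all states.
\end{itemize}

\section{Related work}

\noindent\textbf{Distributional control.} The theorem and its setting are due to \citet{kaya2026control}. Their strategy of stabilization followed by contraction is the standard one for scalar returns \citep[Chapter~7]{DRL-textbook}. \citet[Theorem~1]{c51} treat scalar returns on general state spaces and prove pointwise convergence to the set of nonstationary optimal return laws. \citet{bringas2026} prove convergence of scalar moment iteration under a unique optimal policy.

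\medskip
\noindent\textbf{Rollout representations.} The closest precedent for our method comes from scalar policy evaluation. There, \citet[Proposition~4.34]{DRL-textbook} and \citet[Section~2]{gerstenberg2022} obtain weak convergence by writing an iterate as a truncated return plus a terminal term. Proposition~\ref{prop:rollout} is their formula, adapted to joint returns and a changing policy. Running different policies on randomness drawn in advance is the method of common random numbers, used for instance by \citet{pegasus}.

\medskip
\noindent\textbf{Turnpike theorems.} Reading the greedy policies of value iteration in reverse order is classical backward induction. That they are eventually optimal is the turnpike theorem of \citet{shapiro1968}. This step is common to our proof and that of \citet{kaya2026control}, and we include its short derivation. None of these devices is new. Our contribution is to combine them so that the control theorem needs no analysis of a metric space of laws.

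\section{Preliminaries}

\subsection{MDPs and value iteration}

\begin{definition}
A finite discounted MDP consists of finite sets $\cS$ of states and $\cA$ of actions, a discount $\gamma\in(0,1)$, and a law $P(\cdot\mid s,a)$ on $[0,1]\times\cS$ for each pair $(s,a)$.
\end{definition}

Throughout, a policy is a map $\pi:\cS\to\cA$. The optimal value $Q^*$ is the fixed point of
\begin{equation}
(Tq)(s,a)=\bE\Bigl[R+\gamma\max_{b\in\cA}q(S',b)\Bigr],\qquad (R,S')\sim P(\cdot\mid s,a).
\end{equation}
Since $|\max_b q(s,b)-\max_b Q^*(s,b)|\le\|q-Q^*\|_\infty$ for every $s$,
\begin{equation}\label{eq:vi}
\|Tq-Q^*\|_\infty\le\gamma\|q-Q^*\|_\infty .
\end{equation}

\subsection{Wasserstein distance}

Fix $p\ge1$ and write $\|X\|_{L^p}=(\bE\|X\|_\infty^p)^{1/p}$ for a random vector $X$. The distance $W_p(\xi,\upsilon)$ is the infimum of $\|X-Z\|_{L^p}$ over all $X\sim\xi$ and $Z\sim\upsilon$ defined on a common probability space.

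\section{JMDPs and joint return laws}\label{sec:jmdp}

We recall the objects of \citet{kaya2026joint,kaya2026control}, in notation that names the tables.

\begin{definition}
A finite JMDP is a finite discounted MDP together with, for each state $s$, a law $J(\cdot\mid s)$ on $([0,1]\times\cS)^{\cA}$ whose $a$th marginal is $P(\cdot\mid s,a)$. A sample from $J(\cdot\mid s)$ is an outcome table at $s$.
\end{definition}

Let $d=|\cA|\ge2$. A configuration $h=((s_i,a_i))_{i=1}^d\in\cH_d=(\cS\times\cA)^d$ lists the states and actions of $d$ branches. Draw independent tables
\[
\bigl((R_t(s,a),S'_t(s,a))\bigr)_{a\in\cA}\sim J(\cdot\mid s),\qquad t\ge0,\quad s\in\cS .
\]
At depth $t$, the reward vector of $h$ and its successor under a policy $\pi$ are
\[
R_t(h)=\bigl(R_t(s_i,a_i)\bigr)_{i=1}^d,\qquad
F_t^\pi(h)=\Bigl(\bigl(S'_t(s_i,a_i),\,\pi(S'_t(s_i,a_i))\bigr)\Bigr)_{i=1}^d .
\]
This is the one-step coupling of the cited papers: two branches read the same table when they occupy the same state, and they read independent tables otherwise. The \emph{rollout} from $h$ under $\pi_1,\pi_2,\ldots$ is the sequence $H_0=h$, $H_{t+1}=F_t^{\pi_{t+1}}(H_t)$. The joint return law of a policy $\pi$ comes from the rollout with every $\pi_t$ equal to $\pi$:
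\begin{equation}\label{eq:return}
\eta^\pi_{\cH}(h)=\Law\Bigl(\sum_{t\ge0}\gamma^tR_t(H_t)\Bigr).
\end{equation}
At $h_s=((s,a))_{a\in\cA}$, it is the joint law of the returns of all actions at $s$.

Let $\cE_p$ consist of the families $\eta=(\eta(h))_{h\in\cH_d}$ of laws on $\bR^d$ that have finite $p$th moments and are marginally consistent. The latter means that the $i$th marginal of $\eta(h)$ is a law $\eta_{s_i,a_i}$ determined by the pair $(s_i,a_i)$ alone. Write $Q_\eta(s,a)$ for the mean of $\eta_{s,a}$, and put $D_p(\eta,\zeta)=\max_hW_p(\eta(h),\zeta(h))$. The backup of $\eta$ under $\pi$ is
\begin{equation}\label{eq:backup}
(\cT^\pi\eta)(h)=\Law\bigl(R_0(h)+\gamma Z'\bigr),\qquad
\text{where } Z'\sim\eta\bigl(F_0^\pi(h)\bigr)\text{ given the depth-$0$ tables.}
\end{equation}
If $(s_i,a_i)=(s,a)$, the $i$th marginal in \eqref{eq:backup} is the law of $R+\gamma Y$, where $(R,S')\sim P(\cdot\mid s,a)$ and $Y\sim\eta_{S',\pi(S')}$ given $(R,S')$. This law is determined by $(s,a)$ and has finite $p$th moment, so $\cT^\pi\eta\in\cE_p$. Call $\pi$ greedy for $\eta$ if $\pi(s)$ maximizes $Q_\eta(s,\cdot)$ at every $s$. Taking the mean of $R+\gamma Y$ gives
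\begin{equation}\label{eq:mean}
Q_{\cT^\pi\eta}=TQ_\eta\qquad\text{if $\pi$ is greedy for $\eta$.}
\end{equation}

\section{Risk-neutral optimality from two rollouts}

A sequence of $k$ backups is a rollout of length $k$.

\begin{proposition}\label{prop:rollout}
Let $\eta\in\cE_p$, and let $U=(U(g))_{g\in\cH_d}$ be independent of the tables, with $U(g)\sim\eta(g)$. For the rollout from $h$ under $\pi_1,\ldots,\pi_k$, the vector
\begin{equation}\label{eq:rollout}
X=\sum_{t<k}\gamma^tR_t(H_t)+\gamma^kU(H_k)
\end{equation}
has law $(\cT^{\pi_1}\cdots\cT^{\pi_k}\eta)(h)$.
\end{proposition}

\begin{proof}
For $k=0$ we have $X=U(h)$. For $k\ge1$ we have $X=R_0(h)+\gamma X'$, where $X'$ is the same expression for the rollout from $H_1$ under $\pi_2,\ldots,\pi_k$ on the tables of depth at least $1$. Conditioning on the depth-$0$ tables fixes $H_1$ and leaves the joint law of $U$ and the later tables unchanged. By induction, $X'$ then has law $(\cT^{\pi_2}\cdots\cT^{\pi_k}\eta)(H_1)$, and \eqref{eq:backup} gives the claim.
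\end{proof}

\begin{condition}[Unique optimal policy]\label{cond:unique}
For every $s$, the function $Q^*(s,\cdot)$ has exactly one maximizer $\pi^*(s)$.
\end{condition}

The following is Theorem~1 of \citet{kaya2026control}, with an error bound added. Their iteration $\eta_{k+1}=\cT_G\eta_k$ is the case in which a fixed rule $G$ selects the greedy policy.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:unique}. Let $p\ge1$ and $\eta_0\in\cE_p$, and let $\eta_{k+1}=\cT^{\sigma_k}\eta_k$ with $\sigma_k$ greedy for $\eta_k$. Put $m_p=\max_h\bigl(\int\|z\|_\infty^p\,\eta_0(h)(dz)\bigr)^{1/p}$. Then there is an integer $K\ge0$ such that, for all $k\ge K$,
\begin{equation}\label{eq:bound}
D_p(\eta_k,\eta^{\pi^*}_{\cH})\le\frac{\gamma^{k-K}}{1-\gamma}+\gamma^km_p .
\end{equation}
Hence $D_p(\eta_k,\eta^{\pi^*}_{\cH})\to0$, and $\eta_k(h_s)\to\eta^{\pi^*}_{\cH}(h_s)$ in $W_p$ at each state $s$.
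\end{theorem}

\begin{proof}
By \eqref{eq:mean} and \eqref{eq:vi}, $Q_{\eta_j}\to Q^*$. The finitely many strict inequalities $Q^*(s,\pi^*(s))>Q^*(s,a)$, $a\ne\pi^*(s)$, therefore hold for $Q_{\eta_j}$ from some index $K$ on. Thus $\sigma_j=\pi^*$ for $j\ge K$.

Fix $k\ge K$ and $h$, and run two rollouts from $h$ on the same tables. The first follows $\sigma_{k-1},\ldots,\sigma_0$. By Proposition~\ref{prop:rollout} with $\eta=\eta_0$, its sum $X$ in \eqref{eq:rollout} has law $\eta_k(h)$. The second follows $\pi^*$ forever, and its sum $Z$ in \eqref{eq:return} has law $\eta^{\pi^*}_{\cH}(h)$.

Both rollouts use $\pi^*$ for their first $k-K$ transitions, so the rewards at depths $t<k-K$ cancel in $X-Z$. The remaining discounted rewards of either rollout add up to a point of the cube $[0,\gamma^{k-K}/(1-\gamma)]^d$. Therefore
\begin{equation}\label{eq:pathwise}
\|X-Z\|_\infty\le\frac{\gamma^{k-K}}{1-\gamma}+\gamma^k\|U(H_k)\|_\infty .
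\end{equation}
Since $H_k$ is independent of $U$, we have $\|U(H_k)\|_{L^p}\le m_p$. Taking $L^p$ norms in \eqref{eq:pathwise} proves \eqref{eq:bound}.
\end{proof}

\noindent\textbf{Comparison with the contraction proof.} The proof of \citet{kaya2026control} can itself be shortened, because completeness is unnecessary once $\cT^{\pi^*}\eta^{\pi^*}_{\cH}=\eta^{\pi^*}_{\cH}$ is known. Besides stabilization, that version still needs two facts: this identity and the contraction estimate. Verifying the identity takes the same conditioning on the first tables as Proposition~\ref{prop:rollout}. Above, that conditioning is the only such work. No contraction estimate is needed, and no coupling of continuation laws has to be chosen.

\medskip
The rest of this section records consequences of the argument. Let
\[
\Delta^*=\min_{s}\min_{a\ne\pi^*(s)}\bigl[Q^*(s,\pi^*(s))-Q^*(s,a)\bigr]
\]
be the action gap. By \eqref{eq:vi} and \eqref{eq:mean}, any $K$ with $2\gamma^K\|Q_{\eta_0}-Q^*\|_\infty<\Delta^*$ serves in the proof. The bound \eqref{eq:bound} can hold with equality. Take one state and two actions with constant rewards $1$ and $0$, start from point masses at the origin, and break ties toward the first action. Then $K=0$, $m_p=0$, and the error is exactly $\gamma^k/(1-\gamma)$.

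The same pair $(X,Z)$ gives the moment corollary of \citet{kaya2026control}.

\begin{corollary}
Take $p=2$ and $k\ge K$, and let $\delta_k$ be the right side of \eqref{eq:bound}. For every $h$, the coordinate means of $\eta_k(h)$ and $\eta^{\pi^*}_{\cH}(h)$ differ by at most $\delta_k$. Their pairwise second moments differ by at most $\delta_k^2+2\delta_k/(1-\gamma)$.
\end{corollary}

\begin{proof}
The vector $V=X-Z$ satisfies $\|V\|_{L^1}\le\|V\|_{L^2}\le\delta_k$, which gives the first claim. For the second, take expectations in $X_iX_j-Z_iZ_j=V_iV_j+Z_iV_j+Z_jV_i$ and use $\|Z\|_\infty\le1/(1-\gamma)$.
\end{proof}

\subsection{A weaker condition for pointwise convergence}

The cancellation requires correct actions only at the states that the optimal rollout visits. It therefore survives on an infinite state space, where the action gaps may have infimum zero.

\begin{condition}[Countable state space]\label{cond:countable}
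The set $\cS$ is countable and $\cA$ is finite. The bounded fixed point $Q^*$ of $T$ has exactly one maximizing action $\pi^*(s)$ at each state.
\end{condition}

\begin{proposition}
Assume Condition~\ref{cond:countable}, and let $\eta_0\in\cE_p$ satisfy $m_p<\infty$, with a supremum replacing the maximum in $m_p$. Then the greedy iterates satisfy $W_p(\eta_k(h),\eta^{\pi^*}_{\cH}(h))\to0$ for every $h$.
\end{proposition}

\begin{proof}
A backup preserves uniform boundedness of the $p$th moments, so \eqref{eq:vi}, \eqref{eq:mean} and Proposition~\ref{prop:rollout} hold with the same proofs. Thus $Q_{\eta_j}\to Q^*$, and for each fixed $s$ we have $\sigma_j(s)=\pi^*(s)$ for all large $j$.

Define $X$ and $Z$ as in Theorem~\ref{thm:main}, using the same tables for all $k$, and let $Y_k=X-\gamma^kU(H_k)$ be the reward part of $X$. Fix $n$ and a realization of the tables. Up to depth $n$, the optimal rollout visits finitely many states. For large $k$, the policies $\sigma_{k-1},\ldots,\sigma_{k-n}$ agree with $\pi^*$ at these states. The two rollouts then coincide up to depth $n$, so $\|Y_k-Z\|_\infty\le\gamma^n/(1-\gamma)$. Hence $Y_k\to Z$ for every realization. Since $\|Y_k-Z\|_\infty\le1/(1-\gamma)$, bounded convergence gives
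\[
W_p\bigl(\eta_k(h),\eta^{\pi^*}_{\cH}(h)\bigr)\le\|Y_k-Z\|_{L^p}+\gamma^km_p\to0.\qedhere
\]
\end{proof}

\section{Conclusion}

A greedy iterate is the law of a discounted sum along a rollout that plays the most recent greedy policies first. When the optimal policy is unique, this rollout shares a growing initial segment with the optimal one. Discounting then gives Wasserstein convergence of the joint laws. The dependence among branches needs no separate estimate, because both rollouts read it from the same tables.

\end{document}
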